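\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\so}{\operatorname{SO}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ReSync}{\mathsf{ReSync}}
\newcommand{\RCM}{\mathsf{RCM}}

\title{A Sharp Memory Threshold for Robust Rotation\\ Synchronization with Noisy Inliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

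\begin{document}
\maketitle

\begin{abstract}
This work determines when rotations can be synchronized by an algorithm that does not store its measurements. We study the random corruption model with $n$ uniformly random rotations, observation ratio $q\ge(\log n)^7/n$, and inlier ratio $p$. The inliers carry noise of a fixed law, such as Gaussian noise on $\so(d)$ with mean $\varrho I$, and the measurements are read in random order. Let $np^2q\varrho^2\to\lambda$. If $\lambda>1$, power iteration finds an estimate correlated with the truth using $O(\log n)$ passes and $O(n\log n)$ bits. Our main result is that for $\lambda<1$, every algorithm that finds such an estimate with $k$ passes and $M$ bits needs $kM=\Omega(n^2q)$. The bound is unconditional and places no limit on computation. It is tight in a window $\lambda_\star\le\lambda<1$, where $\lambda_\star$ tends to zero with the noise level. Hence, for small fixed noise, the cost of recovery jumps exactly at the spectral threshold, from nearly the size of the answer to the size of the data.
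\end{abstract}

\section{Introduction}\label{sec:intro}

Rotation synchronization asks for $n$ unknown rotations given some of their pairwise ratios. It is a basic step in structure from motion, robot mapping, and cryo-EM, where many of the measured ratios are outliers and the others are noisy. The standard model for this situation is the random corruption model ($\RCM$). For rotations $X_1^\star,\dots,X_n^\star\in\so(d)$, one observes, independently for $i<j$,
\begin{equation}\label{eq:model}
Y_{ij}=\begin{cases}
X_i^\star Z_{ij}X_j^{\star\top}&\text{with probability }pq,\\
O_{ij}&\text{with probability }(1-p)q,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Here the outlier $O_{ij}$ is uniform on $\so(d)$, the random rotation $Z_{ij}$ is the inlier noise, and $0$ marks a missing measurement.

Liu, Li, and So \cite{resync} proved that their Riemannian subgradient method $\ReSync$ recovers $X^\star$ from noiseless inliers when $p^7q^2=\Omega(\log n/n)$. They compared this with the benchmark $p^2q=\Omega(\log n/n)$, and left open both the optimal sample complexity and the effect of noise. The scale $p^2q\approx1/n$ is often presented as a limit on information. However, with accurate inliers, exhaustive search finds a good estimate even when $np^2q$ is a very small constant. This raises the question of whether a better loss, step size, or initialization could take a practical method below that scale.

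We answer the question using one feature of $\ReSync$: an iteration sweeps once through the measurements and keeps only $O(n)$ numbers. For noise with a fixed bounded density, this feature alone prevents a method from crossing the spectral threshold in any moderate number of iterations.

\textbf{Related works.}
The quantity $np^2q$ governs the eigenvector method \cite{singer} and the Cram\'er--Rao bound at a fixed noise level \cite{boumal}. Romanov and Gavish \cite{rg} located the exact transition of the spectral method over compact groups. Perry, Wein, Bandeira, and Moitra \cite{pwbm} showed that inefficient tests succeed below this transition for large finite groups. Wang and Singer \cite{ws} observed that cycle checks tolerate very many outliers when the inliers are exact, but are unstable under noise. Later cycle-based methods \cite{cemp,desc} maintain a variable for every measurement.

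The existing evidence that the spectral threshold is a computational barrier restricts the form of the computation. Lower bounds for first-order methods \cite{cmw} allow a bounded number of matrix--vector products with coordinatewise updates. Low-degree polynomials fail below the threshold in spiked matrix and block models \cite{sw} and in Gaussian multi-frequency synchronization \cite{kbk,li}. Conclusions about other algorithms then rest on the low-degree conjecture.

Memory bounds allow unconditional results. These are known for distributed mean estimation \cite{bgmnw}, tensor PCA \cite{dh}, the needle problem \cite{lz,mic}, and the detection of planted structures \cite{garg}. Such bounds determine the required signal strength up to constant or larger factors. To our knowledge, no unconditional lower bound for general memory-bounded algorithms was known to reach the spectral threshold in a synchronization problem that is statistically solvable below it.

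\textbf{Main contributions.}
Fix a bounded symmetric noise density, let $\varrho$ be its contraction coefficient (see Section~\ref{sec:setup}), and let $np^2q\varrho^2\to\lambda$. For uniformly random ground truth and $nq\gg\log n$, we prove the following.
\begin{enumerate}[label=(S.\arabic*),topsep=2pt,itemsep=0pt]
\item\label{S1} \emph{Lower bound.} If $\lambda<1$, no algorithm with $k$ passes and $M$ bits, where $kM=o(n^2q)$, outputs an estimate correlated with $X^\star$; see Theorem~\ref{thm:lower}.
\item \emph{Sharpness in $\lambda$.} Suppose that $\E Z_{ij}=\varrho I$, as for Gaussian noise, and that $nq\ge(\log n)^7$. If $\lambda>1$, then $kM=O(n\log^2n)$ suffices; see Theorem~\ref{thm:power}.
\item \emph{Sharpness in memory.} Suppose that $\E Z_{ij}=\varrho I$ with $\varrho$ close to $1$. Then one pass and $O(n^2q)$ bits suffice for all $\lambda\ge\lambda_\star$, where $\lambda_\star\to0$ as $\varrho\to1$; see Theorem~\ref{thm:search}.
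\end{enumerate}
The new result is \ref{S1}. The two upper bounds use standard arguments and show that it cannot be improved. The difficulty in \ref{S1} is that the data may well determine a good estimate, and the algorithm may reread them polynomially many times. We show that whatever the algorithm learns about one rotation passes through the \emph{posterior means} of its neighbors. This gives one self-consistent inequality for the entire computation, with contraction factor $\lambda$ and no loss per pass.

\textbf{Notation.}
The dimension $d\ge2$ is fixed, and $\mu$ is the Haar probability measure on $\so(d)$. We write $\calE$ for the set of observed pairs and set $Y_{ji}=Y_{ij}^\top$, $Y_{ii}=0$. Entropy, mutual information, and relative entropy are denoted by $H(\cdot)$, $I(\cdot\,;\cdot)$, and $\KL$. The overlap of an estimate $\widehat X\in\so(d)^n$ is
\[
\ov(\widehat X)=\frac1{n^2d}\Big\|\sum_i\widehat X_i^\top X_i^\star\Big\|_F^2=\frac1{n^2d}\sum_{i,j}\langle\widehat X_i\widehat X_j^\top,X_i^\star X_j^{\star\top}\rangle\in[0,1].
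\]
An algorithm achieves \emph{weak recovery} if $\liminf_n\E\ov(\widehat X)>0$. Since $\min_{R\in\so(d)}\|\widehat X-X^\star R\|_F^2\ge2nd(1-\ov(\widehat X)^{1/2})$, vanishing overlap means that the error is asymptotically that of a random guess.

\section{Algorithms and Setup}

\subsection{Memory-Bounded Algorithms}\label{sec:alg}

A \emph{$(k,M)$-algorithm} reads the list of measurements $k$ times. Between consecutive measurements it retains a state in $\{0,1\}^M$. The next state is an arbitrary measurable function of the current state and the current measurement, and the output is a function of the last state. These functions may also depend on the time, the model parameters, the graph $\calE$, the order of the list, and a random seed. Running time is not restricted.

For example, $k$ iterations of $\ReSync$ with $b$-bit arithmetic form a $(k,O(nb))$-algorithm, because a subgradient is a sum over measurements. This remains true for any other loss that is a sum over measurements and for any step sizes. It also holds for power iteration, which can serve as the initialization, and for message passing with a bounded number of variables per node. Gradient methods on a rank-$r$ factorization have $M=O(nrb)$. Methods that keep a variable for every measurement have $M=\Omega(n^2q)$.

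Our upper bounds use the two procedures below. The constants $C_1,C_2$ and the radius $r$ are chosen in Appendices~\ref{app:power} and~\ref{app:search}.

\begin{algorithm}[h]
\caption{Power iteration with randomized rounding}\label{alg:power}
\begin{algorithmic}[1]
\STATE Draw $v$ uniformly from $\{\pm1\}^{nd}$.
\STATE Repeat $\lceil C_1\log n\rceil$ times, using one pass each: $v\leftarrow(Y/\sqrt{nq}+3I)v$.
\STATE Rescale so that $\|v\|^2=n$, and set to zero each block $v_i\in\mathbb R^d$ with $\|v_i\|>C_2$.
\STATE Output random rotations $\widehat X_i$ whose first columns have means $v_i/C_2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Store and search}\label{alg:search}
\begin{algorithmic}[1]
\STATE Fix a smallest $r$-net $\calN$ of $\so(d)$ in Frobenius norm. Let $[g]$ be a point of $\calN$ nearest to $g$.
\STATE In one pass, store $[Y_{ij}]$ for every observed pair.
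\STATE With $b(R)=\mu\{g:\|[g]-R\|_F\le4r\}$, output a maximizer over $X\in\calN^n$ of
\[
\textstyle\sum_{\{i,j\}\in\calE,\ i<j}\big(\mathbf 1\{\|[Y_{ij}]-X_iX_j^\top\|_F\le4r\}-b(X_iX_j^\top)\big).
\]
\end{algorithmic}
\end{algorithm}

\subsection{Noisy RCM Setup for Theoretical Analysis}\label{sec:setup}

The rotations $X_i^\star$ are independent with law $\mu$, and the measurements follow \eqref{eq:model}. They are listed in a uniformly random order, which is the same in every pass. The $Z_{ij}$ are independent copies of a rotation $Z$ whose law does not depend on $n$. We assume that $Z$ has a bounded density $\varphi$ with respect to $\mu$ and that $\varphi(g)=\varphi(g^{-1})$. Define the operator $\Phi$ and the contraction coefficient $\varrho$ by
\[
(\Phi u)(g)=\E\,u(gZ)-\int u\,d\mu,\qquad \varrho=\|\Phi\|_{L^2(\mu)\to L^2(\mu)}\le1 .
\]
We consider the regime
\begin{equation}\label{eq:regime}
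nq/\log n\to\infty,\qquad np^2q\varrho^2\to\lambda\in(0,\infty).
\end{equation}
In particular, $p\to0$.

We call the noise \emph{regular} if $\E Z=\varrho I$. Gaussian noise, meaning Brownian motion on $\so(d)$ run for a time $\sigma^2>0$, is regular, because the matrix entries are eigenfunctions of the Laplacian for its smallest nonzero eigenvalue. For this noise, $\varrho\to1$ as $\sigma\to0$.

The lower bound does not need regularity. For instance, it covers the noise in the experiments of \cite{resync}, where $Z$ is the projection of $I+\sigma G$ onto $\so(d)$ and $G$ is a standard Gaussian matrix. This $Z$ has a bounded density: the projection $R$ of $\sigma G$ is uniform and independent of $R^\top G$, and the shift by $I$ has likelihood ratio at most $\exp(\sqrt d\|R^\top G\|_F/\sigma)$.

\section{Main Results}\label{sec:main}

All statements below assume the setup of Section~\ref{sec:setup}, including \eqref{eq:regime}. They combine as follows.

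\begin{thm}[overall]\label{thm:main}
Suppose that the noise is regular and $nq\ge(\log n)^7$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $\lambda>1$, weak recovery is achieved with $k=O(\log n)$ and $M=O(n\log n)$.
\item If $\lambda<1$, every $(k,M)$-algorithm that achieves weak recovery has $kM=\Omega(n^2q)$.
\item If $\varrho\ge\varrho_0$ and $\lambda\ge\lambda_\star:=C_0(1-\varrho)^{d(d-1)/4}\log\frac1{1-\varrho}$, weak recovery is achieved with $k=1$ and $M=O(n^2q)$. Here $\varrho_0<1$ and $C_0$ depend only on $d$.
\end{enumerate}
\end{thm}

Take the complete graph and small Gaussian noise as an example. The least possible $kM$ is $O(n\log^2n)$ for $\lambda>1$ and $\Theta(n^2)$ for $\lambda_\star\le\lambda<1$. Below the threshold, a method that keeps $O(n)$ numbers of $O(\log n)$ bits needs $\Omega(n/\log n)$ iterations to beat a random guess.

\subsection{Lower Bound with Replica and Leave-One-Out Techniques}\label{sec:lower}

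\begin{thm}[lower bound]\label{thm:lower}
If $\lambda<1$ and $kM=o(n^2q)$, then the output of every $(k,M)$-algorithm satisfies $\E\ov(\widehat X)\to0$. The same holds with $\so(d)$ replaced by any closed subgroup of $\operatorname O(d)$ whose Haar-distributed element has mean zero.
\end{thm}

Since $\varrho\le1$, the theorem applies whenever $\lim np^2q<1$, however small the fixed noise is. On a finite group, exact inliers have a bounded density and $\varrho=1$. The theorem therefore also covers the truth-or-Haar corruption of \cite{pwbm} on such groups.

The outline below defines the objects of the proof and states its three steps. Appendix~\ref{app:lower} proves them.

\textbf{Proof outline of Theorem~\ref{thm:lower}.}
Write $X=X^\star$, $\phi=\varphi-1$, and $\beta=np^2q$. We fix a small $\delta>0$, then a large integer $T$, and then let $n\to\infty$. Constants $C$ depend only on the group, $\varphi$, and $\lambda$. Constants $C_\delta$ may also depend on $\delta$, but not on $T$. We write $o_T(1)$ for a quantity whose $\limsup$ in $n$ tends to $0$ as $T\to\infty$.

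\emph{Blocks and transcript.} Generate the order by giving the pairs independent uniform labels in $[0,1]$, and cut $[0,1]$ into $T$ equal intervals. This divides the list into consecutive blocks $Y^1,\dots,Y^T$. Let $\calE_{t,i}$ be the set of neighbors of $i$ in block $t$, and let $\mathrm{Adj}$ be the adjacency matrix of $\calE$. By the Chernoff and matrix Bernstein inequalities \cite{tropp}, with probability $1-o(1)$,
\begin{equation}\label{eq:graph}
\max_{t,i}|\calE_{t,i}|\le2nq/T,\qquad\|\mathrm{Adj}-q\mathbf 1\mathbf 1^\top\|_2\le C\sqrt{nq\log n}.
\end{equation}
We fix a labeled graph satisfying \eqref{eq:graph}, and we fix the seed. All bounds will be uniform in these choices. Note that $p^2|\calE_{t,i}|\le C/T$.

Recording the state after each block of each pass gives a string of $kTM$ bits. Cut it into $s_*$ chunks of $\lfloor\delta n\rfloor$ bits, the last possibly shorter. Then $s_*=o(n)$. Let $\Pi_s$ consist of the first $s$ chunks. Each bit is a function of the earlier bits and of a single block. Hence we have the rectangle property
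\begin{equation}\label{eq:rect}
\{\Pi_s=\pi\}=\{Y^1\in A_1(\pi),\dots,Y^T\in A_T(\pi)\}
\end{equation}
for suitable sets $A_t(\pi)$.

\emph{Features and fields.} Let $\calH$ be the space of mean-zero functions in $L^2(\mu)$, with norm $\|\cdot\|$. The group acts on it orthogonally by $(U(y)u)(g)=u(y^{-1}g)$, and $\int U(y)\,d\mu(y)=0$. Define the features $x_j=U(X_j)\phi$, and for $z\in\calH^n$ put
\[
(J_tz)_i=p\sum_{j\in\calE_{t,i}}U(Y_{ij})z_j .
\]
Given $X$, the measurement $Y_{ij}$ has density $1+p\phi(X_i^{-1}Y_{ij}X_j)$. So the \emph{field} $(J_tx)_i(g)=p\sum_{j\in\calE_{t,i}}\phi(g^{-1}Y_{ij}X_j)$ is the first-order evidence in block $t$ for $X_i=g$.

Put $\epsilon=\delta^{12}$. By the Peter--Weyl theorem, some finite-dimensional $U$-invariant space $\calH_0\subset\calH$ of continuous functions is within distance $\epsilon/2$ of $\phi$. Partition the group into finitely many cells of positive measure, on each of which $g$ and $U(g)\phi$ vary by at most $\epsilon/2$. Let $\kappa$ be the number of cells, let $c_j$ be the cell of $X_j$, and let $c=(c_j)_j$. Let $\bar x_j$ be the projection of $\E[x_j\mid c_j]$ onto $\calH_0$. Then $\E\bar x_j=0$ and $\|\bar x_j-x_j\|\le\epsilon$.

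\emph{Stopping and pinning.} We stop the transcript when it becomes slightly informative, in the spirit of Raz's truncation of branching programs \cite{raz}. Draw an independent $\theta$ uniformly from $[\delta n,2\delta n]$, and set
\[
\iota_s=\log\frac{\PP(c\mid\Pi_s)}{\PP(c)},\qquad\tau=s_*\wedge\inf\{s:\iota_s\ge\theta\},\qquad W=(\theta,\Pi_\tau).
\]
Define $\iota_s^{(i)}$ and $\tau_i$ in the same way, with $c_{-i}=(c_j)_{j\ne i}$ in place of $c$.

Next we reveal a few random cells, which is the pinning device of \cite{montanari,rt}. Fix $a\in(0,\delta^2]$ with $\kappa^a\le e^{\delta/2}$. Independently of everything else, let $B$ be a list of independent uniform nodes whose length is uniform in $\{0,\dots,\lceil an\rceil-1\}$. Put
\[
W'=(W,B,c_B),\qquad m_j=\E[\bar x_j\mid W'],\qquad\omega=\frac1n\sum_j\|m_j\|^2 .
\]

\begin{lem}[stopping]\label{lem:stop}
(i) $I(c;W)\ge\delta n\,\PP(\tau<s_*)-1$. (ii) With probability $1-o(1)$, $\omega\le C\delta$. (iii) $\max_i\PP(\tau\ne\tau_i)=o(1)$.
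\end{lem}

The next step is where the memory bound matters most. It concerns an observer who sees both the transcript and the true rotations. The part of the field that this observer can predict is no larger than the field generated by the posterior means.

\begin{prop}[predictable field]\label{prop:field}
Let $h_{t,i}=\E[(J_tx)_i\mid X,W]$ and $\Gamma=\beta\,\E[\omega\mid X,W]$. Then
\[
\frac1n\sum_i\E\int\Big(\sum_th_{t,i}(g)^2-\Gamma\Big)_+d\mu(g)\le C\epsilon+o_T(1).
\]
\end{prop}

For the proof, we draw about $nq/T$ independent replicas of $X$ from its law given $W'$ and one block. Each replica is as plausible as the truth, and their deviations from the mean are nearly orthogonal. Predicting the fields of all these deviations would require a constant fraction of the bits in the block.

The last step leaves out one node. By \eqref{eq:rect}, the likelihood of $X_i$ is a product of $T$ factors, each close to $1+h_{t,i}$. Their deviations from $1$ are orthogonal, so their second moments add. Passing from this likelihood to the posterior mean of $x_i$ applies $\Phi$, which contributes the factor $\varrho^2$.

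\begin{prop}[contraction]\label{prop:loo}
If $T$ is large enough in terms of $\delta$, then for all large $n$,
\[
\E\omega\le\varrho^2\beta\,\E\omega+C\delta^{9/8}\qquad\text{and}\qquad\frac1nI(c;W)\le\beta\,\E\omega+C\delta^{9/8}.
\]
\end{prop}

Since $\varrho^2\beta\to\lambda<1$, we obtain $I(c;W)\le C\delta^{9/8}n$. By Lemma~\ref{lem:stop}(i), the transcript is then rarely stopped early. So the whole computation is uninformative.

\subsection{Recovery Above the Threshold}

\begin{thm}[small memory]\label{thm:power}
Suppose that the noise is regular, $nq\ge(\log n)^7$, and $\lambda>1$. Then Algorithm~\ref{alg:power}, with suitable constants and $O(\log n)$-bit arithmetic, achieves weak recovery with $O(\log n)$ passes and $O(n\log n)$ bits.
\end{thm}

\textbf{Proof outline of Theorem~\ref{thm:power}.}
This is the usual outlier transition of a spiked random matrix; compare \cite{bgn,rg}. The centered part of $Y/\sqrt{nq}$ has norm at most $2+o(1)$, while the top eigenvalue is at least $\sqrt\lambda+1/\sqrt\lambda-o(1)$. A vector with nearly maximal Rayleigh quotient must therefore correlate with $X^\star$. See Appendix~\ref{app:power}.

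\subsection{Recovery Below the Threshold and Proof of Theorem~\ref{thm:main}}

\begin{thm}[large memory]\label{thm:search}
There are $\varrho_0<1$ and $C_0$, depending only on $d$, with the following property. If the noise is regular, $\varrho\ge\varrho_0$, and $\lambda\ge\lambda_\star$, then with probability $1-o(1)$, Algorithm~\ref{alg:search} uses $O(n^2q)$ bits and returns $\widehat X$ with $\ov(\widehat X)\ge1/3$.
\end{thm}

\textbf{Proof outline of Theorem~\ref{thm:search}.}
An outlier rarely falls in a given small ball, so the score has small variance. This permits a union bound over $\calN^n$. See Appendix~\ref{app:search}.

\textbf{Proof of Theorem~\ref{thm:main}.}
Parts (a) and (c) follow from Theorems~\ref{thm:power} and~\ref{thm:search}. If (b) failed, we would have $kM=o(n^2q)$ along a subsequence. Applying Theorem~\ref{thm:lower} along it gives a contradiction. \qed

\section{Conclusion and Discussions on Limitations}

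For the $\RCM$ with fixed regular noise and $nq\ge(\log n)^7$, we showed that $np^2q\varrho^2=1$ is the exact weak recovery threshold of algorithms with $kM=o(n^2q)$. When the noise is small, the statistical threshold is far lower. The barrier faced by methods such as $\ReSync$ in this model is thus imposed by their memory and number of iterations, and no change of loss or initialization within that budget removes it.

\textbf{Limitations.}
Our constants depend on the noise density. The lower bound does not cover exact inliers on $\so(d)$, noise that vanishes with $n$, the critical case $\lambda=1$, or graphs of bounded degree. It says nothing about polynomial-time algorithms that store all the data. The matching algorithm above the threshold is power iteration, and we make no claim about the convergence of $\ReSync$ there. The best overlap attainable with small memory for $\lambda>1$ also remains open.

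\appendix

\section{Full Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the notation of Section~\ref{sec:lower}. We repeatedly use the entropy inequality
\begin{equation}\label{eq:dv}
\E_{P}f\le\KL(P\|Q)+\log\E_Qe^f .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stop}}

For a string $\pi$ of $s$ chunks, let $\nu_\pi$ be the law of $c$ given $\Pi_s=\pi$.

(i) Nonnegativity of relative entropy gives $I(c;W)\ge\E\log(\nu_{\Pi_\tau}(c)/\PP(c))=\E\iota_\tau$. The process $e^{-\iota_s}=\PP(\Pi_s)/\PP(\Pi_s\mid c)$ is a supermartingale for the filtration generated by $(c,\theta,\Pi_s)$, and it starts at $1$. So the negative part of $\iota_\tau$ has expectation at most $\E e^{-\iota_\tau}\le1$. Finally, $\iota_\tau\ge\delta n$ on $\{\tau<s_*\}$.

(ii) We have $\iota_s-\iota_{s-1}\le-\log\PP(\Pi_s\mid\Pi_{s-1})$. A chunk has at most $2^{\delta n}$ values, so the right side exceeds $\delta n$ with probability at most $(2/e)^{\delta n}$. Hence $\iota_\tau\le3\delta n$ with probability $1-o(1)$.

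Given $(\theta,B)$, the event $\{\Pi_\tau=\pi,\ c_B=b\}$ has the form $\{\Pi_s=\pi\}\cap\{c\in\mathcal C\}$, where the set $\mathcal C$ is determined by $(\theta,B,\pi,b)$. The law of $c$ given $W'$ is thus $\nu_\pi(\cdot\mid\mathcal C)$. Summing over $s,\pi,b$ shows that the realized value of $\nu_\pi(\mathcal C)$ is below $e^{-\delta n}$ with probability at most $(s_*+1)\kappa^{an}e^{-\delta n}=o(1)$.

It follows that $\log(\PP(c\mid W')/\PP(c))\le4\delta n$ with probability $1-o(1)$. This variable never exceeds $C_\delta n$. By Markov's inequality, its conditional mean $\KL(\PP_{c|W'}\|\PP_c)$ is at most $5\delta n$ with probability $1-o(1)$. Since $\PP_c$ is a product measure and $\E\bar x_j=0$, Pinsker's inequality gives
\[
\sum_j\|m_j\|^2\le C\sum_j\KL(\PP_{c_j|W'}\|\PP_{c_j})\le C\KL(\PP_{c|W'}\|\PP_c).
\]

(iii) The difference $\iota_s-\iota_s^{(i)}=\log(\PP(c_i\mid c_{-i},\Pi_s)/\PP(c_i))$ is at most $C_\delta$. As in (i), $\exp(\iota_s^{(i)}-\iota_s)$ is a nonnegative supermartingale starting at $1$. Thus $\PP(\max_s|\iota_s-\iota_s^{(i)}|>b)\le e^{-b}$ for $b\ge C_\delta$. If $\tau\ne\tau_i$, then $\theta$ lies between $\iota_s$ and $\iota_s^{(i)}$ for some $s$. Therefore $\PP(\tau\ne\tau_i)\le e^{-b}+s_*b/(\delta n)$. Let $n\to\infty$ and then $b\to\infty$. \qed

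\subsection{Proof of Proposition~\ref{prop:field}}

We need three lemmas. Let $\Q$ be the law under which all measurements are independent with law $\mu$. Let $L_t$ be the density of $Y^t$ given $X$ with respect to $\Q$. It is positive, and
\begin{equation}\label{eq:blockkl}
\E\log L_t\le p^2\|\phi\|^2\sum_i|\calE_{t,i}|\le Cn/T.
\end{equation}
The first lemma says that the transcript cannot make a single block more informative than this.

\begin{lem}\label{lem:block}
Given $(X,W)$, the block $Y^t$ has law $\PP(\cdot\mid X)$ conditioned on $A_t=A_t(\Pi_\tau)$. Moreover, $I(X;Y^t\mid W')\le I(X;Y^t\mid W)\le Cn/T$.
\end{lem}

\begin{proof}
Given $(X,\theta)$, the event $\{\Pi_\tau=\pi\}$ is either empty or equal to the rectangle \eqref{eq:rect}. The blocks are independent given $X$, so the first claim follows.

Put $\psi=\PP(A_t\mid X)/\Q(A_t)$, where the set $A_t$ is treated as fixed. The conditional law just found has density $L_t/\psi$ with respect to $\Q(\cdot\mid A_t)$, and the latter depends only on $W$. Hence
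\[
I(X;Y^t\mid W)\le\E\log(L_t/\psi)\le\E\log L_t+\log\E\psi^{-1}.
\]
Given $(X,\theta)$, the mean of $\psi^{-1}$ is $\sum_\pi\Q(A_t(\pi))\prod_{t'\ne t}\PP(A_{t'}(\pi)\mid X)$, summed over the possible stopped strings. Their rectangles partition the data space, so the sum is $1$. Now use \eqref{eq:blockkl}. Since $B$ is independent and $c_B$ is a function of $(B,X)$, the chain rule gives $I(X;Y^t\mid W')\le I(X;Y^t\mid W)$.
\end{proof}

\begin{lem}[pinning]\label{lem:pin}
Let $m_j^t=\E[\bar x_j\mid W',Y^t]$, and let $v\in\calH_0$ be a square-integrable function of $(X,W)$. Then
\[
\sum_j\E\|\Cov(v,\bar x_j\mid W',Y^t)\|_F^2\le C_\delta\,\E\|v\|^2,\qquad\sum_j\E\|m_j^t-m_j\|^2\le C_\delta n/T.
\]
\end{lem}

\begin{proof}
Reveal the cells of independent uniform nodes one at a time. Let $\calK_\ell$ be generated by $W$, $Y^t$, and the first $\ell$ nodes with their cells. The increment of the martingale $\E[v\mid\calK_\ell]$ after step $\ell$ has second moment
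\[
\frac1n\sum_j\E\big\|\E[v\mid\calK_\ell,c_j]-\E[v\mid\calK_\ell]\big\|^2 .
\]
These moments sum to at most $\E\|v\|^2$. Since $\bar x_j$ is a bounded function of $c_j$, Cauchy--Schwarz bounds $\E\|\Cov(v,\bar x_j\mid\calK_\ell)\|_F^2$ by $C$ times the $j$-th summand. Averaging over $\ell<\lceil an\rceil$ proves the first bound with constant $C/a$.

In the same way, the chain rule gives $\sum_jI(c_j;Y^t\mid W')\le I(c;Y^t\mid W)/a$. Pinsker's inequality and Lemma~\ref{lem:block} yield the second bound.
\end{proof}

For a random variable $\calZ$, put $\calD_t(\calZ)=\E\KL(\PP_{Y^t|\calZ}\|\Q)$. Convexity and \eqref{eq:blockkl} give
\begin{equation}\label{eq:D}
\calD_t(\calZ)\le\calD_t(\calZ,X)\le Cn/T+I(\calZ;Y^t\mid X).
\end{equation}

\begin{lem}[decoupling]\label{lem:dec}
Write $\calD=\calD_t(\calZ)$. Sums over $(i,j)$ range over all $i$ and all $j\in\calE_{t,i}$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
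\item If the operators $S_{ij}$ on $\calH_0$ are functions of $\calZ$, then
\[
\E\sum_{(i,j)}\langle U(Y_{ij}),S_{ij}\rangle\le C_\delta\Big(\calD\ \E\sum_{(i,j)}\|S_{ij}\|_F^2\Big)^{1/2}.
\]
\item If $z\in\calH_0^n$ and $\calI\subset[n]$ are functions of $\calZ$, with $\max_j\|z_j\|\le C_\delta$, then for every fixed $g$,
\[
\E\sum_{i\in\calI}\Big((J_tz)_i(g)^2-p^2\sum_{j\in\calE_{t,i}}\|z_j\|^2\Big)\le\frac{C_\delta}T\big(\sqrt{n\calD}+\calD\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix the operators. Under $\Q$, the edges contribute independent centered terms bounded by $\sqrt{\dim\calH_0}\,(\|S_{ij}\|_F+\|S_{ji}\|_F)$. By Hoeffding's lemma, the logarithmic moment generating function of the sum at $b>0$ is at most $C_\delta b^2\sum\|S_{ij}\|_F^2$. Apply \eqref{eq:dv} given $\calZ$, take expectations, and optimize over $b$.

(b) Fix $z$ and $\calI$, and call the $i$-th summand $f_i$. All norms on $\calH_0$ are equivalent. So under $\Q$, the variable $(J_tz)_i(g)=p\sum_jz_j(Y_{ij}^{-1}g)$ is a sum of independent centered terms bounded by $C_\delta p$. Its variance is $p^2\sum_j\|z_j\|^2$, and it is subgaussian with variance proxy $C_\delta/T$. Hence $Tf_i$ is centered and subexponential, and $\log\E_\Q e^{2bTf_i}\le C_\delta b^2$ for $0\le b\le1/C_\delta$.

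Finner's inequality \cite{finner} states that $\E\prod_iG_i\le\prod_i(\E G_i^2)^{1/2}$ for nonnegative functions of independent variables, provided that each variable enters at most two of the functions. Each edge enters at most two of the $f_i$, so $\log\E_\Q\exp(bT\sum_{i\in\calI}f_i)\le C_\delta b^2n$. By \eqref{eq:dv}, $bT\,\E\sum_{i\in\calI}f_i\le\calD+C_\delta b^2n$. Optimizing over $0<b\le1/C_\delta$ proves the claim.
\end{proof}

We now prove the proposition. Round each $m_j$ to a grid in $\calH_0$, obtaining $\widehat m_j$ with $\|\widehat m_j-m_j\|\le T^{-1/2}$ and $H(\widehat m)\le C_\delta n\log T$. Decompose
\begin{equation}\label{eq:dec}
x=(x-\bar x)+(\bar x-m^t)+(m^t-\widehat m)+\widehat m .
\end{equation}
We treat the four terms in turn. For $z\in\calH^n$ we write $\|z\|^2=\sum_i\|z_i\|^2$.

\textbf{The discretization error.} Given $X$, the summands of $(J_t(x-\bar x))_i$ are independent and have norm at most $p\epsilon$. Their means have norm at most $p^2\epsilon$, because an outlier contributes mean zero. Thus
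\begin{equation}\label{eq:t1}
\E\|J_t(x-\bar x)\|^2\le C\epsilon^2n/T,\qquad\text{and likewise}\qquad\E\|J_tx\|^2\le Cn/T.
\end{equation}

\textbf{The fluctuation.} Fix $t$ and let $v=\E[J_t(\bar x-m^t)\mid X,W]$. This is a function $v(X,W)\in\calH_0^n$. With $C_{ij}=\Cov(v_i,\bar x_j\mid W',Y^t)$, we have
\[
\E\|v\|^2=\E\langle v,J_t(\bar x-m^t)\rangle=p\,\E\sum_{(i,j)}\langle U(Y_{ij}),C_{ij}\rangle .
\]
Let $r=\lceil1/(p^2T)\rceil$. Draw $X^1,\dots,X^{2r}$ independently from the law of $X$ given $(W',Y^t)$, and let $\bar x^\ell$ denote the discretized features of $X^\ell$. Define
\[
S_{ij}=\frac1r\sum_{\ell=1}^rv_i(X^\ell,W)\,(\bar x_j^\ell-\bar x_j^{\ell+r})^\top .
\]
The conditional mean of $S_{ij}$ given $(W',Y^t)$ is $C_{ij}$, so we may replace $C_{ij}$ by $S_{ij}$ in the previous display. Also $\E\|S_{ij}\|_F^2\le\E\|C_{ij}\|_F^2+C\,\E\|v_i\|^2/r$. Lemma~\ref{lem:pin} and $|\calE_{t,i}|\le Cr$ now give
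\[
\E\sum_{(i,j)}\|S_{ij}\|_F^2\le C_\delta\,\E\|v\|^2 .
\]
The $S_{ij}$ are functions of $\calZ=(W',X^1,\dots,X^{2r})$. Since the replicas are conditionally independent,
\[
\calD_t(\calZ)=\calD_t(W')+I(X^1,\dots,X^{2r};Y^t\mid W')\le\calD_t(W')+2r\,I(X;Y^t\mid W').
\]
The variable $W'$ is a function of $X$, the independent pair $(\theta,B)$, and $kTM$ bits. So \eqref{eq:D} gives $\calD_t(W')\le Cn/T+kTM$. By Lemma~\ref{lem:block} and $p\to0$, we get $p^2\calD_t(\calZ)\le p^2kTM+Cn/T^2$ for large $n$. Here $p^2kTM=o(n)$, because $kM=o(n^2q)$. Lemma~\ref{lem:dec}(a) yields $\E\|v\|^2\le C_\delta p\,(\calD_t(\calZ)\,\E\|v\|^2)^{1/2}$, that is,
\begin{equation}\label{eq:t2}
\E\big\|\E[J_t(\bar x-m^t)\mid X,W]\big\|^2\le C_\delta n/T^2+o(n).
\end{equation}

\textbf{The shift of the mean.} Put $u=m^t-\widehat m$. By Lemma~\ref{lem:pin}, $\sum_j\E\|u_j\|\le C_\delta nT^{-1/2}$. In an orthonormal basis of $\calH_0$, all coordinates of $u$ lie in an interval $[-C,C]$. Round each coordinate at random, without bias, to $0$ or to the endpoint of the same sign. Call the result $\widetilde u$. It has at most $C_\delta nT^{-1/2}$ nonzero coordinates in expectation. By subadditivity and concavity of entropy, $H(\widetilde u)\le C_\delta nT^{-1/2}\log T$. Apply Lemma~\ref{lem:dec}(b) with $\calZ=z=\widetilde u$ and $\calI=[n]$, use \eqref{eq:D}, and integrate over $g$. Together with Jensen's inequality, this gives
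\begin{equation}\label{eq:t3}
\E\|J_tu\|^2\le\E\|J_t\widetilde u\|^2\le C_\delta nT^{-6/5}.
\end{equation}

\textbf{The mean.} Fix $g$. Put $\gamma_i=p^2\sum_t\sum_{j\in\calE_{t,i}}\|\widehat m_j\|^2$, let $\calI=\{i:\sum_t(J_t\widehat m)_i(g)^2>\gamma_i\}$, and let $\calZ=(\widehat m,\calI)$. The same $\calZ$ serves all blocks, and the blocks are independent given $X$. Therefore \eqref{eq:D} gives $\sum_t\calD_t(\calZ)\le Cn+H(\calZ)\le C_\delta n\log T$. Summing Lemma~\ref{lem:dec}(b) over $t$, we obtain
\[
\frac1n\sum_i\E\Big(\sum_t(J_t\widehat m)_i(g)^2-\gamma_i\Big)_+\le C_\delta\sqrt{\log T/T}.
\]
The spectral bound in \eqref{eq:graph}, applied to the vector $(\|\widehat m_j\|^2)_j$, gives $\frac1n\sum_i|\gamma_i-\beta\omega|\le CT^{-1/2}+o(1)$. Let $\widehat h_{t,i}=\E[(J_t\widehat m)_i\mid X,W]$. Conditional Jensen's inequality now yields
\begin{equation}\label{eq:t4}
\frac1n\sum_i\E\int\Big(\sum_t\widehat h_{t,i}(g)^2-\Gamma\Big)_+d\mu(g)=o_T(1).
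\end{equation}

By \eqref{eq:dec}--\eqref{eq:t3}, we have $\frac1n\sum_{t,i}\E\|h_{t,i}-\widehat h_{t,i}\|^2\le C\epsilon^2+o_T(1)$ and $\frac1n\sum_{t,i}\E\|h_{t,i}\|^2\le C$. By Cauchy--Schwarz, replacing $\widehat h$ by $h$ in \eqref{eq:t4} costs at most $C\epsilon+o_T(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:loo}}

\textbf{The leave-one-out measure.} Fix a node $i$. Let $\PP_i$ be the law under which the measurements at $i$ are independent and uniform, with everything else as under $\PP$. Under both laws, let $g$ be an additional independent variable with law $\mu$. We write $\E_i$ and $\|\cdot\|_{\ell}$ for the expectation and the $L^\ell$ norm under $\PP_i$. For a group element $y$, put
\[
\Lambda_t(y)=\prod_{j\in\calE_{t,i}}\big(1+p\phi(y^{-1}Y_{ij}X_j)\big),\qquad F_t(y)=(J_tx)_i(y).
\]
Then $d\PP/d\PP_i=\Lambda:=\prod_t\Lambda_t(X_i)$. Under $\PP_i$ and given $X$, the factors are independent, have mean $1$, and equal $1+O(p)$. There are at most $C/(p^2T)$ of them per block. Hence $\|\Lambda\|_8\le C$ and $\E_i\Lambda^{-1}\le C$. By Cauchy--Schwarz, every event $\mathcal G$ satisfies
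\begin{equation}\label{eq:contig}
\PP(\mathcal G)\le C\,\PP_i(\mathcal G)^{1/2},\qquad\PP_i(\mathcal G)\le C\,\PP(\mathcal G)^{1/2}.
\end{equation}
Moreover, for every $y$, also conditionally on $X$,
\begin{equation}\label{eq:mom}
\|\Lambda_t(y)-1\|_8+\|F_t(y)\|_8\le CT^{-1/2},\qquad\|\Lambda_t(y)-1-F_t(y)\|_2\le C/T .
\end{equation}
The first bound is Burkholder's inequality for the partial products and partial sums. The second follows by expanding the product into orthogonal terms.

Let $\calO=(X_{-i},\theta,\Pi_{\tau_i})$. Under $\PP_i$, the rotation $X_i$ is independent of $\calO$ and the data. By \eqref{eq:rect}, the blocks are independent given $\calO$. Define
\[
\eta_t(y)=\E_i[\Lambda_t(y)\mid\calO]-1,\qquad\Xi(y)=\prod_t(1+\eta_t(y)),\qquad\Sigma(y)=\sum_t\eta_t(y),\qquad R(y)=\sum_t\eta_t(y)^2 .
\]
An omitted argument means $y=X_i$. Then $\Xi=\E_i[\Lambda\mid X_i,\calO]$ is the density of $(X_i,\calO)$ under $\PP$ with respect to $\PP_i$. We have $\|\Xi\|_8\le C$, and \eqref{eq:mom} gives $\|R\|_4\le C$.

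For every set $\mathcal T$ of blocks, $\E_i\prod_{t\in\mathcal T}(1+\eta_t)=\E_i\prod_{t\in\mathcal T}\Lambda_t=1$. By inclusion--exclusion,
\begin{equation}\label{eq:mult}
\E_i\prod_{t\in\mathcal T}\eta_t=0\qquad\text{for every nonempty }\mathcal T .
\end{equation}

\textbf{Bounding $R$.} By conditional independence of the blocks,
\[
h_t'(g):=\E[F_t(g)\mid g,X_i,\calO]=\frac{\E_i[F_t(g)\Lambda_t(X_i)\mid g,X_i,\calO]}{1+\eta_t(X_i)} .
\]
So \eqref{eq:mom} gives $\eta_t(g)=(1+\eta_t(X_i))\,h_t'(g)+\zeta_t$ with $\|\zeta_t\|_2\le C/T$. On $\{\tau=\tau_i\}$ we have $h_t'=h_{t,i}$, since both are the mean of $F_t$ under $\PP(\cdot\mid X)$ conditioned on $A_t(\Pi_\tau)$.

Both $\E_i\sum_t\zeta_t^2$ and $\E_i\max_t\eta_t(X_i)^4$ are at most $C/T$. By \eqref{eq:contig} and Lemma~\ref{lem:stop}(iii), with $\PP$-probability $1-o_T(1)$, uniformly in $i$,
\[
R(g)^{1/2}\le(1+T^{-1/8})\Big(\sum_th_{t,i}(g)^2\Big)^{1/2}+T^{-1/4}.
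\]
Since $\omega\le C$, Lemma~\ref{lem:stop}(ii) gives $\E\omega\le C\delta$ for large $n$, and $\Gamma\le C\delta$ with probability $1-o(1)$. Consider the event
\[
\mathcal G_i=\{R(g)\le\Gamma+\delta^2\le C\delta\}.
\]
Proposition~\ref{prop:field} and Markov's inequality show that $\frac1n\sum_i\PP(\mathcal G_i^c)\le C\epsilon/\delta^2+o_T(1)$. This is at most $C\delta^{10}$ once $T$ and then $n$ are large. Call $i$ \emph{good} if $\PP(\mathcal G_i^c)\le\delta^8$. All but $C\delta^2n$ nodes are good.

Let $i$ be good. Then $\PP_i(\mathcal G_i^c)\le C\delta^4$ by \eqref{eq:contig}. Under $\PP_i$, the variables $R(g)$ and $R$ have the same law. Split according to $\mathcal G_i$ and apply Cauchy--Schwarz on its complement, using $\|R\|_4\le C$ and $\E R(g)^2\le\|\Lambda\|_2\|R\|_4^2\le C$. This gives
\begin{equation}\label{eq:R}
\E_iR^2\le C\delta^2,\qquad\E R(g)\le\beta\,\E\omega+C\delta^2 .
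\end{equation}

\textbf{Linearizing the likelihood.} By \eqref{eq:mult}, $\E_i\Sigma^2=\E_iR$. Let $e_4$ be the fourth elementary symmetric polynomial of the $\eta_t$. Newton's identity and Young's inequality give
\[
\Sigma^4=24e_4+6\Sigma^2R-3R^2-8\Sigma\sum_t\eta_t^3+6\sum_t\eta_t^4\le24e_4+\tfrac12\Sigma^4+CR^2 .
\]
Since $\E_ie_4=0$ by \eqref{eq:mult}, we get $\E_i\Sigma^4\le C\delta^2$.

On $\{|\Sigma|\le1,\ R\le1/4\}$ we have $|\log\Xi-\Sigma|\le R$, and so $|\Xi-1-\Sigma|\le C(\Sigma^2+R)$. The complement has $\PP_i$-probability at most $C\delta^2$. There we use H\"older's inequality with $\|\Xi\|_8\le C$ and $\|\Sigma\|_4\le C\delta^{1/2}$. Altogether,
\begin{equation}\label{eq:lin}
\|\Xi-1-\Sigma\|_2\le C\delta^{3/4}.
\end{equation}
In particular, $\|\Xi-1\|_2^2\le\E_iR+C\delta^{5/4}\le C\delta$. Also $|\E R(g)-\E_iR(g)|\le\|\Xi-1\|_2\|R\|_2\le C\delta^{3/2}$. Combining these with \eqref{eq:R} yields
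\begin{equation}\label{eq:chi}
\|\Xi-1\|_2^2\le\beta\,\E\omega+C\delta^{5/4}\qquad\text{for every good }i.
\end{equation}

\textbf{The first inequality.} Let $w=\E[x_i\mid\calO]$ and $\overline\Xi=\int\Xi(y)\,d\mu(y)$. By symmetry of $\varphi$, we have $\int u(y)\,U(y)\phi\,d\mu(y)=\Phi u$ for every $u\in L^2(\mu)$. Bayes' rule thus gives $w=\Phi(\Xi(\cdot)-1)/\overline\Xi$. The density of $\calO$ under $\PP$ with respect to $\PP_i$ is $\overline\Xi$.

Consider the event $\{\overline\Xi<1-\delta^{1/8}\}$. On it, either $\int|\Sigma(y)|\,d\mu(y)$ or $\int|\Xi(y)-1-\Sigma(y)|\,d\mu(y)$ exceeds $\delta^{1/8}/2$. By $\E_i\Sigma^4\le C\delta^2$ and \eqref{eq:lin}, its $\PP_i$-probability is at most $C\delta^{5/4}$. Its $\PP$-probability is no larger. Since $\|w\|\le C$, \eqref{eq:chi} gives, for good $i$,
\[
\E\|w\|^2\le\frac{\varrho^2\|\Xi-1\|_2^2}{1-\delta^{1/8}}+C\delta^{5/4}\le\varrho^2\beta\,\E\omega+C\delta^{9/8}.
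\]
The event $\{\tau\ne\tau_i\}\cup\{i\in B\}$ has probability at most $\delta^2+o(1)$. Off this event, $m_i$ agrees with a bounded function $m_i'$ of $(\calO,B)$. Since $B$ is independent of $(X_i,\calO)$,
\[
\E\|m_i\|^2=\E\langle m_i,\bar x_i\rangle\le\E\langle m_i',w\rangle+C\delta^2\le\tfrac12\E\|m_i\|^2+\tfrac12\E\|w\|^2+C\delta^2 .
\]
Average over $i$, using $\|m_i\|\le C$ at the nodes that are not good. This proves the first inequality.

\textbf{The second inequality.} The rotations are independent, so $I(c;W)\le\sum_iI(c_i;W,X_{-i})$. On $\{\tau=\tau_i\}$, the pair $(W,X_{-i})$ is determined by $\calO$. Hence
\[
I(c_i;W,X_{-i})\le I(c_i;\calO)+H(\mathbf 1\{\tau\ne\tau_i\})+\PP(\tau\ne\tau_i)\log\kappa\le I(X_i;\calO)+o(1).
\]
Under $\PP_i$, the pair $(X_i,\calO)$ has a product law. So $I(X_i;\calO)\le\E\log\Xi\le\|\Xi-1\|_2^2$. This is bounded by \eqref{eq:chi} for good $i$ and by $C$ otherwise. Summing over $i$ finishes the proof. \qed

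\subsection{Completing the Proof}

Since $\varrho^2\beta\to\lambda<1$, Proposition~\ref{prop:loo} gives $\E\omega\le C\delta^{9/8}$ and $I(c;W)\le C\delta^{9/8}n$ for large $n$. By Lemma~\ref{lem:stop}(i), $\PP(\tau<s_*)\le C\delta^{1/8}$.

Let $\widehat X'$ equal the output $\widehat X$ if $\tau=s_*$, and $(I,\dots,I)$ otherwise. It is a function of $W$. The matrices $\overline X_i=\E[X_i\mid c_i]$ are independent, centered, and within $\epsilon$ of $X_i$. For a fixed value of $\widehat X'$ and under the prior law of $c$, each entry $f$ of $\sum_i\widehat X_i'^\top\overline X_i$ is a sum of $n$ independent centered terms bounded by $1$. Hence $\E e^{f^2/(4n)}\le\sqrt2$ under that law. By \eqref{eq:dv}, the joint law satisfies $\E f^2\le4n(I(c;W)+1)$. It follows that $\E\ov(\widehat X')\le C\delta^{9/8}$.

Averaging over the labeled graph and the seed, we get $\limsup_n\E\ov(\widehat X)\le C\delta^{1/8}$. Since $\delta$ is arbitrary, the theorem follows. The argument used only that the group is a compact group of orthogonal matrices with $\E X_i=0$. \qed

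\section{Full Proof of Theorem~\ref{thm:power}}\label{app:power}

Condition on $X=X^\star\in\mathbb R^{nd\times d}$ and put $\lambda_n=np^2q\varrho^2$. Then
\[
\frac Y{\sqrt{nq}}=N+\sqrt{\lambda_n}\,\frac{XX^\top-I}n,\qquad N=\frac{Y-\E[Y\mid X]}{\sqrt{nq}} .
\]
To study the spectrum, conjugate by the block diagonal matrix of the $X_i$, so that we may take $X_i=I$. The blocks $N_{ij}$, $i<j$, are independent and centered. They satisfy
\[
\E N_{ij}N_{ij}^\top=\frac{1-o(1)}nI,\qquad\E\|N_{ij}\|_2^\ell\le q\Big(\frac{1+2p}{\sqrt{nq}}\Big)^\ell\quad(\ell\ge1).
\]

\textbf{The norm of $N$.} Consider closed walks of length $2\ell$ that visit $\ell+1-j$ nodes and use each of their edges at least twice. Up to relabeling, there are at most $4^\ell(2\ell)^{6j}$ of them. This is the F\"uredi--Koml\'os bound \cite[Lemma 2.1.23]{agz}. Each such walk has at least $\ell-j$ distinct edges, so
\[
\E\operatorname{tr}N^{2\ell}\le dn(2+4p)^{2\ell}\sum_{j\ge0}\big((2\ell)^6/(nq)\big)^j .
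\]
Taking $\ell=\lceil(\log n)^{1.1}\rceil$ shows that $\|N\|_2\le2+o(1)$ with probability $1-o(1)$.

\textbf{The top eigenvalue.} Let $u=Xe_1/\sqrt n$ and fix $\ell$. Expand $\E u^\top N^\ell u$ over walks of length $\ell$. A shape with $\mathsf v$ nodes and $\mathsf e$ edges contributes only if each edge is repeated, and then it contributes $O((nq)^{\mathsf e-\ell/2}n^{\mathsf v-1-\mathsf e})$. So only trees with each edge traversed twice survive in the limit. Removing leaves one at a time shows that each such shape contributes $1-o(1)$. The same count for pairs of walks that share an edge bounds the variance by $O(1/n)$.

Hence the spectral measure of $N$ at $u$ converges in probability to the semicircle law. For fixed $z>2$, this gives $u^\top(zI-N)^{-1}u\to(z-\sqrt{z^2-4})/2$. Choose $\gamma>0$ with $z:=2+3\gamma<\sqrt\lambda+1/\sqrt\lambda$. As $\lambda>1$, the limit exceeds $1/\sqrt\lambda$, so $N+\sqrt{\lambda_n}uu^\top$ has an eigenvalue above $z$. Since $XX^\top/n\succeq uu^\top$, the top eigenvalue of $Y/\sqrt{nq}$ is at least $2+2\gamma$ with probability $1-o(1)$.

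\textbf{The iteration.} With probability $1-o(1)$, the matrix $Y/\sqrt{nq}+3I$ is positive semidefinite and has bounded norm. By the Paley--Zygmund inequality, with probability at least $1/12$ the initial vector has squared inner product at least $1/2$ with a top unit eigenvector. On these events, if $C_1$ is large, the last iterate has Rayleigh quotient at least $2+\gamma$ for $Y/\sqrt{nq}$. All intermediate values, and the amplification of rounding errors, are polynomially bounded. So $O(\log n)$ bits per number suffice.

After rescaling to $\|v\|^2=n$, we have $(2+\gamma)n\le(2+o(1))n+\sqrt{\lambda_n}\|X^\top v\|^2/n$. Thus $\|X^\top v\|\ge2\alpha n$ for a constant $\alpha>0$. Take $C_2=1/\alpha$. Removing the blocks with $\|v_i\|>C_2$ changes $X^\top v$ by at most $\alpha n$. Step 4 is implemented by taking the first column to be $\pm v_i/\|v_i\|$ with a suitable bias (any fixed direction if $v_i=0$) and completing it to a rotation. By Jensen's inequality, the expected overlap on these events is at least $\|X^\top v\|^2/(C_2^2n^2d)\ge\alpha^4/d$. \qed

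\section{Full Proof of Theorem~\ref{thm:search}}\label{app:search}

Let $d_0=d(d-1)/2$ and $r=\sqrt{20d(1-\varrho)}$. In this section, constants depend only on $d$. Since $\E\|Z-I\|_F^2=2d(1-\varrho)$, we have $\PP(\|Z-I\|_F\le r)\ge0.9$. Volume estimates give $|\calN|\le(C/r)^{d_0}$ and $b(R)\le Cr^{d_0}$. Choose $\varrho_0$ so that $r\le0.01$ and $b(R)\le0.01$ for all $R$. With probability $1-o(1)$ there are at most $n^2q$ measurements, and each is stored in $O(\log|\calN|)$ bits.

Condition on $X^\star$ and put $\Delta=pq\binom n2$. For a fixed $X\in\calN^n$, the score is a sum of independent terms, one per pair. Each term is bounded by $1$ and has second moment at most $q(Cr^{d_0}+p)$. Outliers contribute mean zero.

The candidate $([X_i^\star])_i$ has mean score at least $0.89\Delta$. Call a pair \emph{far} for $X$ if $\|X_iX_j^\top-X_i^\star X_j^{\star\top}\|_F>6r$. A far pair contributes mean at most $0.1pq$, and any pair contributes mean at most $pq$. So if at least a quarter of the pairs are far, the mean score is at most $0.775\Delta$.

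By Bernstein's inequality, the probability that some score deviates from its mean by more than $0.05\Delta$ is at most
\[
2|\calN|^n\exp\Big(-\frac{n^2p^2q}{C(r^{d_0}+p)}\Big).
\]
We have $p\to0$ and $\lim np^2q\ge\lambda\ge\lambda_\star$, so this bound is $o(1)$ when $C_0$ is large enough. With probability $1-o(1)$, fewer than a quarter of the pairs are therefore far for $\widehat X$. A pair that is not far satisfies $\langle\widehat X_i\widehat X_j^\top,X_i^\star X_j^{\star\top}\rangle\ge d-18r^2$, and every pair gives at least $-d$. Hence $\ov(\widehat X)\ge\frac34(1-18r^2/d)-\frac14\ge\frac13$. \qed

\end{document}
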